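# Boundary Saturation of Diffusion Maps Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how well the hypothesis space of the data-driven diffusion maps (DM) kernel represents the constant function on a manifold with boundary. For a $d$-dimensional analytic manifold, a polynomially shrinking length scale $h$ and a small ridge parameter $\eta$, we prove that the regularized approximation error is $h\exp(-(\gamma+o(1))(\log 1/\eta)^{3/4})$. The constant $\gamma$ is universal. It is determined by a complex branch point of the DM normalization and by an explicitly solvable obstacle problem. We then compute the exact exponent of the risk of kernel ridge regression over Hölder balls. With $N$ samples and a polynomially small ridge, the rate saturates at $N^{-1/(d+1)}$, however smooth the target is. For smoothness above $1/2$, recovering the minimax exponent requires $\log(1/\eta)$ to reach the order $(\log N)^{4/3}$, and we find the sharp threshold. The saturation disappears if either the boundary or the square root in the normalization is removed.

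## 1 Introduction

Normalizing a kernel changes the functions that kernel ridge regression (KRR) can learn efficiently. The normalization of the diffusion maps algorithm [3] was designed to recover the Laplace–Beltrami operator. It was later used to define a regression kernel for dynamical systems [15], and the resulting method is called DMKRR.

For the unnormalized Gaussian kernel, learning rates are well understood. A polynomially small bandwidth and ridge give the minimax rate $N^{-2s/(2s+d)}$ of [17], up to logarithms, for every smoothness $s$ and without regard to boundaries [5, 8]. High-order Gaussian approximation on closed manifolds is developed in [11]. A fixed bandwidth is also optimal if the ridge is exponentially small [13].

Much less is known about the DM kernel. Harlim, Huang and Song [9] showed that its reproducing kernel Hilbert space (RKHS) is the Gaussian RKHS multiplied by a data-dependent function. They derived an oracle inequality on closed manifolds, in which the approximation error is left unevaluated. In noise-free experiments they found that DMKRR can outperform Gaussian KRR when there is a boundary, and they left the role of the normalization in that case open.

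In this paper, we evaluate the approximation error, starting with the simplest target: *what does it cost the DM kernel to represent a constant up to the boundary?* First, we show that the error decays more slowly than every power of $\eta$, and we identify its exact logarithmic asymptotics (Theorem 3.1). Second, for length scale $N^{-a}$ and ridge $\exp(-\kappa(\log N)^{4/3})$, we show that the worst-case risk over a Hölder ball is
$$
N^{-\min\{2sa,\;1-da,\;a+\gamma\kappa^{3/4}\}+o(1)}
$$
(Theorem 4.1). The first two entries are the usual bias and variance, and the third is caused by the normalization. Thus, for polynomially shrinking bandwidths, a boundary puts the DM kernel at an asymptotic disadvantage. This differs from the classical saturation of KRR [12], since the obstruction applies to every function of moderate RKHS norm. Throughout, the kernel is built from the same sample that is used for regression.

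The proofs draw on several earlier ideas. The half-space profile of a Gaussian density estimate is classical; see [2] for refined real expansions. Relating approximation rates to complex singularities is Bernstein–Walsh theory (see [1]), which we use through Hörmander's $\bar\partial$ estimate [10]. We solve the obstacle problem by the hodograph method (see [7]) and glue local approximations with a Gaussian partition of unity as in [14].

Section 2 fixes the setting and defines $\gamma$. Section 3 treats the approximation error, and Section 4 treats the risk. Section 5 is a summary. Appendix A locates the zeros of the boundary profile, and Appendix B proves two intermediate lemmas.

## 2 Overview of mathematical setting

Let $X=\{x_1,\dots,x_N\}\subset\mathcal M$ be i.i.d. with law $d\mu=q\,d\mathrm{Vol}$, and let $\mu_N$ be the empirical measure. Put $\tilde k_\epsilon(x,x')=\exp(-|x-x'|^2/4\epsilon)$.

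**Definition 2.1** ([9, 15]). The DM kernel $k_{\epsilon,N}$ is given by
$$
q_{\epsilon,N}(x)=\frac1N\sum_j\tilde k_\epsilon(x,x_j),\qquad
\hat k_{\epsilon,N}(x,x')=\frac{\tilde k_\epsilon(x,x')}{q_{\epsilon,N}(x)q_{\epsilon,N}(x')},
$$
$$
\hat q_{\epsilon,N}(x)=\frac1N\sum_j\hat k_{\epsilon,N}(x,x_j),\qquad
k_{\epsilon,N}(x,x')=\frac{\hat k_{\epsilon,N}(x,x')}{\sqrt{\hat q_{\epsilon,N}(x)\hat q_{\epsilon,N}(x')}}.
$$

**Assumption 2.1.** The set $\mathcal M$ is a compact domain with nonempty $C^2$ boundary in a $d$-dimensional embedded real-analytic submanifold of $\mathbb R^n$, where $1\le d\le n$. The density $q$ is positive and Lipschitz. The length scale $h=2\sqrt\epsilon$ satisfies $h=N^{-a+o(1)}$ with $0<a<1/d$.

The semicircle, disk and semi-torus of [9] are such manifolds, as is every compact $C^2$ domain in $\mathbb R^d$.

For $s>0$, let $\mathcal F_s$ be the following Hölder ball on $\mathbb R^n$. All derivatives of order less than $s$ are bounded by one, and those of order $\lceil s\rceil-1$ are $(s+1-\lceil s\rceil)$-Hölder with constant one. Note that $1\in\mathcal F_s$.

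We write $\|\cdot\|$ and $\|\cdot\|_N$ for the norms of $L^2(\mu)$ and $L^2(\mu_N)$, and we set
$$
\ell=\log(1/\eta),\qquad S=(\log N)^4 .
$$
The parameters $h$ and $\eta$ are deterministic, and all statements are for large $N$. The notation $A\lesssim B$ means $A\le(\log N)^CB$. The positive constants $c,C$ and all $o(1)$ terms are independent of the sample.

### 2.1 RKHS of the DM kernel

In the proofs we dilate by $1/h$. Put $M=\mathcal M/h$ and $X_j=x_j/h$, and carry functions and measures to $M$ without renaming them. For $z\in\mathbb C^n$, write $z^2=\sum_i z_i^2$ and define the entire functions
$$
w_1(z)=\frac1{\pi^{d/2}h^dN}\sum_je^{-(z-X_j)^2},\qquad
w_2(z)=\frac1{\pi^{d/2}h^dN}\sum_j\frac{e^{-(z-X_j)^2}}{w_1(X_j)}.
$$
With $w=\sqrt{w_1w_2}$ on $\mathbb R^n$, Definition 2.1 becomes
$$
k_{\epsilon,N}(x,x')=\frac{e^{-|x-x'|^2}}{\pi^{d/2}h^d\,w(x)w(x')}.\tag{2.1}
$$

Let $H$ be the RKHS of $e^{-|x-x'|^2}$ on $\mathbb R^n$. By [16], it consists of the entire functions that are real on $\mathbb R^n$ and satisfy
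$$
\|g\|_H^2=(2/\pi)^n\int_{\mathbb C^n}|g(z)|^2e^{-4|\operatorname{Im}z|^2}<\infty .
$$
As observed in [9], the RKHS $\mathcal H$ of (2.1) consists of the functions $g/w$ on $M$, with
$$
\|F\|_{\mathcal H}^2=\pi^{d/2}h^d\min\{\|g\|_H^2: g=wF\text{ on }M\}.\tag{2.2}
$$
The sub-mean value inequality for $\zeta\mapsto g(\zeta)e^{4i\operatorname{Im}z\cdot(\zeta-z)}$ gives
$$
|g(z)|^2e^{-4|\operatorname{Im}z|^2}\le C\int_{|\zeta-z|<1}|g(\zeta)|^2e^{-4|\operatorname{Im}\zeta|^2}.\tag{2.3}
$$

### 2.2 Local coordinates

For $p\in M$, let $\iota_p$ be a linear isometry from $\mathbb R^d$ onto the tangent space at $p$. By compactness and analyticity, $M\cap B(p,100S)$ lies in a graph
$$
\Xi_p(u)=p+\iota_pu+\Phi_p(u).
$$
Here $\Phi_p$ takes normal values, extends holomorphically to $|u|\le100S$, and satisfies $|\Phi_p|+|D\Phi_p|\lesssim h$. For $p\in\partial M$, we take $\iota_pe_1$ to be the inward conormal. Then $M$ is described by $u_1\ge\vartheta_p(u')$, where $u=(u_1,u')$ and $|\vartheta_p|+|\nabla\vartheta_p|\lesssim h$.

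We also need an elementary inequality. Let $Q\subset\mathbb R^k$ be a cube of fixed side $r$. Suppose $G$ is holomorphic and $|G|\le B$ on the complex ball of radius $3r\sqrt k$ about a vertex of $Q$. Then
$$
\sup_Q(|G|+|\nabla G|)\lesssim\|G\|_{L^2(Q)}+e^{-S}B.\tag{2.4}
$$
Indeed, by Cauchy's estimates, the Taylor polynomial $P$ of degree $\lceil S\rceil$ is within $Ce^{-S}B$ of $G$ in $C^1(Q)$. Expansion in Legendre polynomials and Markov's inequality give $\|P\|_{C^1(Q)}\le CS^{k+2}\|P\|_{L^2(Q)}$.

### 2.3 The boundary profile

The half-line analogues of $w_1$, $w_2$ and $w^2$ are the entire functions
$$
v_1(z)=\frac1{\sqrt\pi}\int_0^\infty e^{-(z-t)^2}dt=\tfrac12\operatorname{erfc}(-z),\qquad
v_2(z)=\frac1{\sqrt\pi}\int_0^\infty\frac{e^{-(z-t)^2}}{v_1(t)}dt,\qquad V=v_1v_2 .
$$
Let $\rho(z)=|\operatorname{Im}\sqrt z|$. This function vanishes exactly on $\mathbb R_+=[0,\infty)$, is harmonic elsewhere, and is $\frac12$-Hölder. Its sublevel sets are convex regions bounded by parabolas.

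**Lemma 2.1.** The function $V$ has at least one zero in $\mathcal P=\{\rho\le0.726\}$, and all its zeros in $\mathcal P$ are simple. Moreover, $V(z)\to1$ as $z\to\infty$ in $\mathcal P$.

The proof is in Appendix A. Since $V>0$ on $\mathbb R$, we may define the positive constants
$$
\rho_*=\min\{\rho(z):V(z)=0\},\qquad c_*=\frac8{\sqrt{3\pi}},\qquad \gamma=c_*\rho_* .\tag{2.5}
$$
A rough quadrature places the minimizing zeros near $1.43\pm1.76i$, giving $\gamma\approx1.7$. No proof uses this value.

## 3 Approximation error of the DM kernel near the boundary

The approximation term in the oracle inequality of [9] is
$$
A(f,\eta)=\inf_{F\in\mathcal H}\big(\|F-f\|^2+\eta\|F\|_{\mathcal H}^2\big).
$$

**Theorem 3.1.** Under Assumption 2.1, there are a constant $A_0=A_0(a,d)$ and events $\mathcal E_N$ of probability at least $1-1/N$ with the following property. If $A_0\log N\le\ell=o((\log N)^2)$, then on $\mathcal E_N$,
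$$
A(1,\eta)=h\exp\big(-(\gamma+o(1))\,\ell^{3/4}\big).
$$
If in addition $\ell=o((\log N)^{4/3})$, the same formula holds for $A(f,\eta)$ for every fixed $f\in\mathcal F_s$, $s>1/2$, that is not identically zero on $\partial\mathcal M$.

**Remark 1.** The constant $\gamma$ does not depend on the dimension, the geometry, the density or the target. By (2.2), representing $1$ amounts to approximating $\sqrt{w_1w_2}$ by an entire function. The factor $\rho_*$ locates the branch point that prevents exact representation. The factor $c_*\ell^{3/4}$ measures how fast an admissible function can grow away from the end of a half-line.

Sections 3.1 and 3.2 provide the tools. We prove the two bounds in Sections 3.3 and 3.4 and combine them in Section 3.5.

### 3.1 The normalization in the complex domain

Call $p\in\partial M$ a *boundary center*, and set $R_p=21S$ and $V_p(z)=V(z_1)$ for $z\in\mathbb C^d$. Call $p\in M$ an *interior center* if $\operatorname{dist}(p,\partial M)\ge19S$, and set $R_p=2S$ and $V_p=1$.

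**Lemma 3.1.** There are $c_0=c_0(a,d)\in(0,1)$ and events $\mathcal E_N$ of probability at least $1-1/N$ on which the following hold.

(a) $c\le w_1,w_2\le C$ on $M$, and $\mu_N(B(x,1))\le Ch^d$ for all $x\in\mathbb R^n$.

(b) For every center $p$, whenever $|z|\le3R_p$ and $|\operatorname{Im}z|\le c_0\sqrt{\log N}$,
$$
|(w_1w_2)(\Xi_p(z))-q(p)V_p(z)|\le N^{-c_0}.
$$

(c) For every $g\in H$,
$$
\big|\|g\|_N^2-\|g\|^2\big|\le\tfrac12\big(\|g\|^2+e^{-S}\|g\|_H^2\big).
$$
Moreover, there is a subspace $H_0\subset H$ with $\dim H_0\lesssim h^{-d}$ such that $\|g\|^2\le e^{-S}\|g\|_H^2$ on $H_0^\perp$.

The proof is in Appendix B.1. From now on we work on $\mathcal E_N$.

### 3.2 An obstacle problem

By (2.3), if $\|g\|_H^2\le e^\ell$, then $\log|g|^2\le\ell+4|\operatorname{Im}z|^2+C$. The next lemma is used to improve this bound when $g$ is also bounded on a half-line. Write $z=x+iy$ and
$$
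\Omega=\Big\{|y|<1,\ x>\tfrac2\pi(y\operatorname{artanh}y-1)\Big\}.
$$

**Lemma 3.2.** There is a continuous subharmonic function $U$ on $\mathbb C$ such that:

(a) $U=0$ on $\mathbb R_+$, $U$ is harmonic in $\Omega\setminus\mathbb R_+$, and $U=1+y^2$ outside $\Omega$.

(b) $U$ is nonincreasing in $x$, and $2|y|\le U\le1+y^2$.

(c) Put $\psi_\ell(z)=\ell\,U(2z/\sqrt\ell)$. For fixed $\delta,R>0$ and large $\ell$,
$$
\psi_\ell\ge(1-\delta)c_*\ell^{3/4}\rho\ \text{ on }\{\rho\le1\},\qquad
\psi_\ell\le(1+\delta)c_*\ell^{3/4}\rho\ \text{ on }\{|z|\le R\}.
$$

The proof is in Appendix B.2.

### 3.3 The lower bound

**Proposition 3.1.** If $\log N\le\ell\le(\log N)^2$, then $A(1,\eta)\ge h\exp(-(\gamma+o(1))\ell^{3/4})$. If also $\ell=o((\log N)^{4/3})$, the same bound holds for every fixed Hölder function $f$ that is not identically zero on $\partial\mathcal M$.

*Proof.* For $p\in\partial M$ and $g\in H$, define
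$$
J_p(g)=\int_{M\cap B(p,2S)}|g-w|^2d\mathrm{Vol}+\eta\int_{z\in\mathbb C^n,\ |z-p|<2S}|g|^2e^{-4|\operatorname{Im}z|^2}.
$$
We claim that, uniformly in $p$ and $g$,
$$
J_p(g)\ge\exp(-(\gamma+o(1))\ell^{3/4}).\tag{3.1}
$$
We may assume $J_p(g)\le e^{-\gamma\ell^{3/4}/2}$. Put $J=J_p(g)+e^{-S}$ and fix $\delta\in(0,1)$.

*Step 1: reduction to one variable.* Let $G$ and $W$ be the compositions of $g$ and $w_1w_2$ with $z\mapsto\Xi_p(\vartheta_p(u')+z,u')$, where $z=x+iy\in\mathbb C$. By Fubini's theorem and (2.3), we can choose a real $u'$ with $|u'|\le1$ such that
$$
\int_0^S|G-\sqrt W|^2\le CJ,\qquad |G(z)|^2\le Ce^{\ell+4y^2}\quad(|z|\le S).
$$
By Lemmas 2.1 and 3.1(b), $\sqrt W$ is holomorphic and bounded within a fixed distance of $[0,S]$. Applying (2.4) on short intervals gives
$$
|G-\sqrt W|^2+|(G-\sqrt W)'|^2\lesssim J\quad\text{on }[0,S/2].\tag{3.2}
$$
In particular, $|G|\le C$ on this interval.

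*Step 2: growth near the endpoint.* On the bounded domain $\big(\frac{\sqrt\ell}2\Omega\setminus\mathbb R_+\big)\cap\{x<S/2\}$, consider the subharmonic function
$$
\log|G|^2-\psi_\ell-4\ell(x+\sqrt\ell)/S .
$$
It is at most $C$ on the slit, by Step 1. It is at most $C$ on the curved boundary, where $\psi_\ell=\ell+4y^2$. It is at most $C$ on $x=S/2$, where $\ell+4y^2\le2\ell$. We now use the maximum principle, the bound $\ell^{3/2}\le S$ and Lemma 3.2(c). For each fixed $R$, they give
$$
|G|^2\le C\exp((1+\delta)c_*\ell^{3/4}\rho)\quad\text{on }|z|\le R+1 .
$$
Cauchy's estimate on discs of radius $\ell^{-3/2}$ gives the same bound for $|G'|^2$ on $|z|\le R$, with an extra factor $C\ell^3$.

*Step 3: detecting the branch point.* The linear operator $G\mapsto2WG'-W'G$ annihilates $\sqrt W$ and has holomorphic coefficients. Put $\Delta=2WG'-W'G$. By (3.2), $|\Delta|^2\lesssim J$ on $[0,R]$. By Step 2, $|\Delta|^2\lesssim\exp((1+\delta)c_*\ell^{3/4}\rho)$ on $|z|\le R$.

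Let $z_*$ be a zero of $V$ with $\rho(z_*)=\rho_*$. Let $\mathcal C$ be the loop that runs straight from $0$ toward $z_*$, goes once around a small circle about $z_*$, and returns. We take the circle so small that it meets and encloses no other zero, and $\rho\le(1+\delta)\rho_*$ on $\mathcal C$.

Choose $R$ so large that, in $\{|z|<R\}\setminus[0,R]$, the slit has harmonic measure at least $1-\delta$ from every point of $\mathcal C$. Since $\rho$ is harmonic in this domain, the two-constants theorem gives
$$
\max_{\mathcal C}|\Delta|^2\lesssim J^{1-\delta}\exp((1+\delta)^2\gamma\ell^{3/4}).\tag{3.3}
$$

The zero $z_*$ is simple, and $W-q(p)V\to0$ locally uniformly. Hence $|W|\ge c$ on $\mathcal C$, and $W(\mathcal C)$ winds once around $0$. Continuation along $\mathcal C$ therefore changes the sign of $\sqrt W$. Since $(G/\sqrt W)'=\Delta/(2W^{3/2})$,
$$
\frac{2|G(0)|}{\sqrt{W(0)}}=\Big|\int_{\mathcal C}\frac{\Delta}{2W^{3/2}}dz\Big|\le C\max_{\mathcal C}|\Delta| .
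$$
The left side tends to $2$ by (3.2). Combining this with (3.3) proves (3.1), because $\delta$ is arbitrary and $e^{-S}$ is negligible.

*Step 4: summation.* Choose $\gtrsim h^{1-d}$ boundary points that are $4S$-separated. For $F\in\mathcal H$, let $g$ attain the minimum in (2.2). Then
$$
\|F-1\|^2+\eta\|F\|_{\mathcal H}^2\ge ch^d\sum_pJ_p(g),
$$
which proves the first assertion.

For the second, choose the points in a fixed open part of the boundary where $|f|\ge c$. On $B(p,2S)$ we have $|f-f(p)|\le N^{-c}$. The local functional with $wf$ in place of $w$ is therefore at least $\frac12f(p)^2J_p(g/f(p))-N^{-c}$. The last term is negligible when $\ell^{3/4}=o(\log N)$. ∎

### 3.4 The upper bound

We use the following theorem of Hörmander [10, Theorem 4.4.2]. If $\psi$ is plurisubharmonic on $\mathbb C^d$ and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\psi}<\infty$, then $\bar\partial u=\alpha$ has a solution satisfying
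$$
\int|u|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-\psi}.\tag{3.4}
$$

**Proposition 3.2.** Let $A_0=16/c_0^2$ and $A_0\log N\le\ell=o((\log N)^2)$. For every $f\in\mathcal F_s$, there is $F\in\mathcal H$ such that
$$
\|F-f\|^2+\|F-f\|_N^2+\eta\|F\|_{\mathcal H}^2\le h\,e^{-(\gamma-o(1))\ell^{3/4}}+h^{2s}(\log N)^C,
$$
uniformly in $f$. For $f=1$, the last term can be omitted.

*Proof.* Fix $\delta\in(0,1)$. For each center $p$, set
$$
(\delta_p,\Lambda_p)=\begin{cases}\big(\delta,\ (1-\delta)^3\gamma\ell^{3/4}\big)&\text{for a boundary center},\\[2pt]
\big(1,\ \tfrac12c_0\sqrt{\ell\log N}\big)&\text{for an interior center}.\end{cases}
$$

*Step 1: local approximation.* Consider the convex subsets of $\mathbb C^d$
$$
\mathcal D=\{|z|<3R_p,\ |\operatorname{Im}z|<c_0\sqrt{\log N},\ \rho(z_1)<(1-\tfrac\delta2)\rho_*\},
$$
$$
\mathcal D'=\{|z|\le2R_p,\ |\operatorname{Im}z|\le\tfrac12c_0\sqrt{\log N},\ \rho(z_1)\le(1-\delta)\rho_*\}.
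$$
For an interior center, the conditions on $\rho$ are dropped. By Lemmas 2.1 and 3.1(b), $w\circ\Xi_p$ extends to a bounded holomorphic function $w_p$ on $\mathcal D$. Choose $\chi\in C_c^\infty(\mathcal D)$ with $0\le\chi\le1$, $|\nabla\chi|\le C$ and $\chi=1$ on $\mathcal D'$.

The weight
$$
\psi(z)=(1-\delta_p)\psi_\ell(z_1)+\delta_p\sqrt\ell\,|\operatorname{Im}z|+\sqrt S\log^+(|z|/R_p)
$$
is nonnegative and plurisubharmonic. On $\mathcal D\setminus\mathcal D'$, one of its three terms is at least $\Lambda_p$. Here we use Lemma 3.2(c) and $\ell^{3/4}=o(\sqrt{\ell\log N})$.

Apply (3.4) with $\alpha=w_p\bar\partial\chi$. Its right side is $\lesssim e^{-\Lambda_p}$, and $G_p=\chi w_p-u$ is entire.

Suppose $x\in\mathbb R^d$, $|x|\le R_p$ and $\Xi_p(x)\in M$. The complex ball of radius $\ell^{-2}$ about $x$ lies in $\mathcal D'$, so $u$ is holomorphic there. By Lemma 3.2(b,c), $\psi\le C$ on this ball. The sub-mean value inequality yields
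$$
|G_p(x)-w(\Xi_p(x))|^2\lesssim e^{-\Lambda_p}.\tag{3.5}
$$
For a global bound, we use $\psi_\ell(z_1)\le\ell+4|\operatorname{Im}z|^2$ and $\sqrt\ell\,t\le\ell/4+t^2$. Averaging $|G_p|^2$ over unit balls gives
$$
|G_p(z)|^2\lesssim(1+|z|)^4\exp\Big((1-\tfrac34\delta_p)\ell+(4-2\delta)|\operatorname{Im}z|^2+\sqrt S\log^+(|z|/R_p)\Big).\tag{3.6}
$$

*Step 2: gluing.* Let $\nu$ range over the points of $\mathbb Z^n$ within distance $S$ of $M$. Assign to $\nu$ a center $p=p(\nu)$ with $|p-\nu|\le R_p-S$. We use a boundary center if $\operatorname{dist}(\nu,\partial M)\le20S$, and an interior center otherwise. There are $\lesssim h^{-d}$ points $\nu$, and $\lesssim h^{1-d}$ of them receive boundary centers.

Let $f_\nu$ be the Taylor polynomial of the dilated $f$ at $\nu$, of degree $\lceil s\rceil-1$. For $z\in\mathbb C^n$, put
$$
\Gamma_\nu(z)=(\pi S)^{-n/2}e^{-(z-\nu)^2/S},\qquad g_\nu(z)=\Gamma_\nu(z)f_\nu(z)G_p(\iota_p^{\mathsf T}(z-p)),\qquad g=\sum_\nu g_\nu .
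$$
At the argument $\iota_p^{\mathsf T}(z-p)$, the logarithmic term in (3.6) is at most $|z-\nu|/\sqrt S$. Hence
$$
|g_\nu(z)|^2\lesssim\exp\Big((1-\tfrac34\delta_p)\ell+(4-\delta)|\operatorname{Im}z|^2-|\operatorname{Re}z-\nu|^2/S\Big).\tag{3.7}
$$
The Cauchy–Schwarz inequality with weights $e^{-|\operatorname{Re}z-\nu|^2/2S}$, followed by integration, gives
$$
\int|g|^2e^{-4|\operatorname{Im}z|^2}\lesssim h^{1-d}e^{(1-3\delta/4)\ell}+h^{-d}e^{\ell/4}.
$$

Now let $x\in M$. By (3.7), the terms with $|x-\nu|>S$ contribute $O(e^{-S/4})$ to $g(x)$. By Poisson summation, the remaining $\Gamma_\nu(x)$ sum to $1+O(e^{-S/4})$. For these $\nu$, (3.5) applies and $|f_\nu(x)-f(x)|\lesssim h^s$. Boundary centers occur among them only if $\operatorname{dist}(x,\partial M)\le21S$. This layer has measure $\lesssim h$ under both $\mu$ and $\mu_N$, by Lemma 3.1(a).

Replace $g(z)$ by $\frac12(g(z)+\overline{g(\bar z)})\in H$, which preserves these estimates, and set $F=g/w$. By (2.2), the quantity to be bounded is
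$$
\lesssim h\,e^{-(1-\delta)^3\gamma\ell^{3/4}}+e^{-\frac12c_0\sqrt{\ell\log N}}+h^{2s}+h\,e^{-3\delta\ell/4}+e^{-3\ell/4}.
$$
By the choice of $A_0$, the second and fifth terms are at most $N^{-1}e^{-\frac14c_0\sqrt{\ell\log N}}$. These terms and the fourth are therefore smaller than the first. For $f=1$, the Taylor polynomials are exact and the third term is absent. Since $\delta$ is arbitrary, the proposition follows. ∎

### 3.5 Proof of Theorem 3.1

Take $\mathcal E_N$ from Lemma 3.1 and $A_0$ from Proposition 3.2. For $f=1$, the bounds of Propositions 3.1 and 3.2 match. If $\ell=o((\log N)^{4/3})$, then $e^{-\gamma\ell^{3/4}}=N^{-o(1)}$. For $s>1/2$, the term $h^{2s}(\log N)^C$ is then negligible, and the bounds match again. ∎

## 4 Kernel ridge regression analysis

We observe $Y_i=f(x_i)+\xi_i$. The noise variables are i.i.d., independent of $X$, and centered with variance $\sigma^2\in(0,\infty)$. The estimator and its conditional risk are
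$$
\hat f=\arg\min_{F\in\mathcal H}\frac1N\sum_i(Y_i-F(x_i))^2+\eta\|F\|_{\mathcal H}^2,\qquad
\mathcal R_N(f)=\mathbb E\big[\|\hat f-f\|^2\mid X\big].
$$
Let $\bar f$ be the fit to the noise-free labels. Since $\hat f$ is linear in the labels,
$$
\mathcal R_N(f)=\|\bar f-f\|^2+\mathcal V_N,
$$
where the variance $\mathcal V_N$ does not depend on $f$. Lemma 3.1(c) is uniform over $H$, so the dependence of $w$ on the sample causes no difficulty in the next lemma.

**Lemma 4.1.** Consider the kernel (2.1) with any continuous weight $w$ that depends only on $X$ and satisfies $c\le w\le C$ on $M$. Let $0\le\ell\le(\log N)^2$. On $\mathcal E_N$:

(a) $(Nh^d)^{-1}\lesssim\mathcal V_N\lesssim(Nh^d)^{-1}$.

(b) $\|\bar f-f\|^2\le C\big(\|F-f\|^2+\|F-f\|_N^2+\eta\|F\|_{\mathcal H}^2\big)$ for every $F\in\mathcal H$.

(c) $\sup_{f\in\mathcal F_s}\|\bar f-f\|^2\gtrsim h^{2s}$.

*Proof.* Put $\tau=e^{-S/2}$, so that $\tau/\eta$ is smaller than every power of $N^{-1}$. Lemma 3.1(c) and (2.2) give, for $F\in\mathcal H$,
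$$
\|F\|^2\le C\|F\|_N^2+\tau\|F\|_{\mathcal H}^2,\qquad
\|F\|_N^2\le C\|F\|^2+\tau\|F\|_{\mathcal H}^2.\tag{4.1}
$$
They also show that $F$ is within $\sqrt\tau\|F\|_{\mathcal H}$ of the space $H_0/w$, in both norms. Fix an integer $m\ge\dim H_0$ with $h^{-d}\le m\lesssim h^{-d}$.

(a) Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of the Gram matrix divided by $N$. The approximation by $H_0/w$ implies $\lambda_j\le\tau$ for $j>m$. The row sums give $\lambda_1\le C$, and the trace is at least $ch^{-d}$. Hence $\Sigma=\sum_j\lambda_j^2/(\lambda_j+\eta)^2$ satisfies
$$
ch^{-2d}/m\le\Sigma\le m+1,
$$
where the lower bound is Cauchy–Schwarz over $j\le m$.

Let $L_i$ be the fit to the $i$th unit vector of labels. Then
$$
\mathcal V_N=\sigma^2\sum_i\|L_i\|^2,\qquad\sum_i\|L_i\|_N^2=\Sigma/N,\qquad\eta\|L_i\|_{\mathcal H}^2\le1/N .
$$
The claim follows from (4.1).

(b) By minimality, $\|\bar f-f\|_N^2+\eta\|\bar f\|_{\mathcal H}^2\le\|F-f\|_N^2+\eta\|F\|_{\mathcal H}^2$. Apply (4.1) to $\bar f-F$ and use $\tau\le\eta$.

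(c) On $\mathcal M$, choose $2m$ smooth bumps $b_j$ with disjoint supports, radius $cm^{-1/d}$ and height $cm^{-s/d}$. For small $c$, every signed sum belongs to $\mathcal F_s$, and $\|b_j\|^2\ge c'm^{-1-2s/d}$. For independent random signs, Bessel's inequality in $L^2(\mu)$ gives
$$
\mathbb E\operatorname{dist}^2\Big(\sum_j\pm b_j,\ H_0/w\Big)=\sum_j\operatorname{dist}^2(b_j,H_0/w)\ge m\min_j\|b_j\|^2\gtrsim h^{2s}.
$$
On the other hand, $\eta\|\bar f\|_{\mathcal H}^2\le1$, so $\bar f$ is within $\sqrt{\tau/\eta}$ of $H_0/w$. ∎

We can now give the main result.

**Theorem 4.1.** Let Assumption 2.1 hold, let $s>0$ and $\eta\le1$, and suppose that
$$
\frac{\log(1/\eta)}{(\log N)^{4/3}}\longrightarrow\kappa\in[0,\infty).
$$
Put $r=\min\{2sa,\ 1-da,\ a+\gamma\kappa^{3/4}\}$. On $\mathcal E_N$, DMKRR satisfies the following.

(a) $\sup_{f\in\mathcal F_s}\mathcal R_N(f)\ge N^{-r-o(1)}$.

(b) If $\eta\le N^{-A_0}$, which is automatic for $\kappa>0$, then $\sup_{f\in\mathcal F_s}\mathcal R_N(f)=N^{-r+o(1)}$.

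(c) If $\kappa=0$, then every fixed Hölder function $f$ that is not identically zero on $\partial\mathcal M$ has
$$
\mathcal R_N(f)\ge N^{-1/(d+1)-o(1)}.
$$

*Proof.* Lemma 4.1(a,c) gives the lower bounds with exponents $1-da$ and $2sa$. For the third exponent, put $\ell'=\ell+(\log N)^{7/6}$. Since $\eta\|\bar f\|_{\mathcal H}^2\le\|f\|_\infty^2$,
$$
\|\bar f-f\|^2\ge A(f,e^{-\ell'})-\|f\|_\infty^2\,e^{-(\log N)^{7/6}}.
$$
Proposition 3.1 applies to $\ell'$, and $(\ell')^{3/4}=(\kappa^{3/4}+o(1))\log N$. For $f=1$, the right side is therefore at least $N^{-a-\gamma\kappa^{3/4}-o(1)}$. This proves (a).

When $\kappa=0$, the same argument applies to every $f$ in (c). Since $\min\{a,1-da\}\le1/(d+1)$, (c) follows. The upper bound in (b) follows from Lemma 4.1(a,b) and Proposition 3.2. ∎

**Corollary 4.1.** For given $\kappa$, the best exponent over $a\in(0,1/d)$ is
$$
\min\Big\{\frac{2s}{2s+d},\ \frac{1+d\gamma\kappa^{3/4}}{d+1}\Big\}.
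$$
For $s>1/2$, it equals the minimax exponent if and only if
$$
\kappa\ge\Big(\frac{2s-1}{\gamma(2s+d)}\Big)^{4/3}.
$$

*Proof.* The increasing function $\min\{2sa,a+\gamma\kappa^{3/4}\}$ meets the decreasing function $1-da$ at $a=\max\{1/(2s+d),\,(1-\gamma\kappa^{3/4})/(d+1)\}$. ∎

The next result shows that dividing by a density estimate is harmless when no square root is taken. We include the known Gaussian case [5, 8] for comparison under identical assumptions.

**Proposition 4.1.** Let $h=N^{-1/(2s+d)}$ and $\eta=1/N$. For each of the kernels $(4\pi\epsilon)^{d/2}\hat k_{\epsilon,N}$ and $(4\pi\epsilon)^{-d/2}\tilde k_\epsilon$, on $\mathcal E_N$,
$$
\sup_{f\in\mathcal F_s}\mathcal R_N(f)\lesssim N^{-2s/(2s+d)}.
$$

*Proof.* These kernels are (2.1) with $w=w_1$ and $w=1$. For the first, let $f_j$ be the Taylor polynomial of $f$ at $X_j$, of degree $\lceil s\rceil-1$, and put
$$
g(z)=\frac1{\pi^{d/2}h^dN}\sum_je^{-(z-X_j)^2}f_j(z).
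$$
Lemma 3.1(a) gives $|g-w_1f|\le Ch^s$ on $M$, and
$$
|g(x+iy)|\le C(1+|y|)^se^{|y|^2-\operatorname{dist}(x,M)^2/2}.
$$
Thus $\|g\|_H^2\le Ch^{-d}$. For the second kernel, take $g=\sum_\nu\Gamma_\nu f_\nu$ as in Proposition 3.2. Then $|g-f|\lesssim h^s$ on $M$ and $\|g\|_H^2\lesssim h^{-d}$. In both cases, Lemma 4.1(a,b) with $F=g/w$ gives a risk $\lesssim h^{2s}+\eta+(Nh^d)^{-1}$. ∎

**Remark 2.** On a closed analytic manifold there are no boundary centers. The proof of Proposition 3.2 then gives a bound $\lesssim h^{2s}+N^{-1}$. DMKRR with $h=N^{-1/(2s+d)}$ and $\eta=N^{-A_0}$ therefore attains the minimax rate up to logarithms.

**Remark 3.** The degree-normalized kernel $\tilde k_\epsilon(x,x')/\sqrt{q_{\epsilon,N}(x)q_{\epsilon,N}(x')}$ of spectral clustering is (2.1) with $w=\sqrt{w_1}$. The proofs of Theorems 3.1 and 4.1 apply with $V=v_1$. By Step 2 of Appendix A, the constant is then $\gamma=c_*\operatorname{Im}\sqrt{z_0}\approx1.89$, where $z_0$ is the first zero of $\operatorname{erfc}(-z)$ in the upper half-plane.

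## 5 Summary

The square root in the DM normalization creates complex branch points at a distance of order $h$ from the boundary. These determine the approximation error and the exact learning exponent of DMKRR. With a polynomially small ridge, even a constant is learned no faster than $N^{-1/(d+1)+o(1)}$. The exponent then rises continuously to its minimax value on the scale $\log(1/\eta)\asymp(\log N)^{4/3}$.

These results do not contradict the experiments of [9], which use noise-free labels, finite samples, and bandwidths selected from a range that includes large values. They do show that the observed advantage does not carry over to learning exponents with noisy labels and polynomially shrinking bandwidths. Explaining it at bandwidths of order one remains open. We also do not know whether the threshold persists on smooth manifolds that are not analytic.

## A Zeros of the boundary profile

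Here we prove Lemma 2.1. By symmetry and positivity on $\mathbb R$, it suffices to look for zeros $z=x+iy$ with $y>0$. In $\mathcal P$ we have $x\ge-0.53$ and $y^2\le2.11x+1.12$. In particular,
$$
z\in\mathcal P\text{ and }y\ge x\quad\Longrightarrow\quad y<2.55.\tag{A.1}
$$

Put $E=1-v_1=\frac12\operatorname{erfc}$, $b=E/v_1=1/v_1-1$ and $\beta=2/\sqrt\pi$. We use three facts about these functions.

First, $e^{t^2}E(t)=\pi^{-1/2}\int_0^\infty e^{-2tu-u^2}du$. For real $\tau\ge0$, we have $e^{\tau^2}\int_\tau^\infty e^{-u^2}du\le(\tau+\sqrt{\tau^2+4/\pi})^{-1}$ by [4, §7.8]. Hence
$$
|E(t)|\le\frac{|e^{-t^2}|}{2+\sqrt\pi\operatorname{Re}t}\quad(\operatorname{Re}t\ge0),\qquad
|b(t)|\le\frac{|e^{-t^2}|}{1+\sqrt\pi\operatorname{Re}t}\quad(|\operatorname{Im}t|\le\operatorname{Re}t).\tag{A.2}
$$

Second, comparing a square with its inscribed disc gives $\operatorname{erf}(t)^2\ge1-e^{-t^2}$, that is, $v_1E\le e^{-t^2}/4$. Therefore
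$$
-b'/b=v_1'/(v_1E)\ge2\beta,\qquad b(t)\le e^{-2\beta t}\quad(t\ge0).\tag{A.3}
$$

Third, the Gaussian tail $E$ is log-concave on $\mathbb R$. So is $e^{-t^2}/v_1$, since its reciprocal is the Laplace transform of a positive function. Hence $e^{-t^2}b$ is log-concave.

*Step 1: the sector $0\le y\le x$.* By (A.2), $v_1$ has no zero in this sector. We have
$$
v_2(z)-v_1(z)=\pi^{-1/2}e^{-z^2}I(z),\qquad I(z)=\int_0^\infty e^{2zt-t^2}b(t)\,dt .
$$
Deform the path into the segment from $0$ to $(1+i)y/2$, followed by a horizontal ray. Put $D=x^2-y^2$. On the segment, $|e^{2zt-2t^2}|\le e^{D/2}$. On the ray, this modulus equals $e^{D/2-2(\operatorname{Re}t-x/2)^2}$. With $p=1+\sqrt\pi y/2$, (A.2) gives
$$
|v_2(z)-1|\le e^{-D/2}\Big(\frac{\sqrt2}\pi\log p+\frac1{\sqrt2\,p}+\frac1{2+\sqrt\pi x}\Big).\tag{A.4}
$$
By (A.2) and (A.4), $v_1,v_2\to1$ as $z\to\infty$ in $\mathcal P$.

Suppose also that $x\ge\beta$. The last fraction in (A.4) is then at most $\min\{1/4,1/(2p)\}$. The resulting bound for the bracket is convex in $\log p$ on each of $[1,2]$ and $[2,5]$. Its values at $p=1,2,5$ are below $0.96$, $0.92$ and $0.97$. If $p>5$ and $z\in\mathcal P$, then $y>4.5$ and $x\ge2y$, so (A.4) is at most $(1+y)e^{-3y^2/2}<1$. Thus $v_2$ has no zero in $\mathcal P\cap\{x\ge\max(y,\beta)\}$.

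*Step 2: zeros of $v_1$.* They are simple, because $v_1'$ never vanishes. By [4, Table 7.13.2], the zeros with $y>0$ and modulus below $4$ are, to five decimals,
$$
z_0=1.35481+1.99147i\qquad\text{and}\qquad 2.17704+2.69115i .
$$
We have $\rho(z_0)\approx0.72588<0.726$. By Step 1 and (A.1), $z_0$ is the only zero of $v_1$ in the upper half of $\mathcal P$.

At $z=z_0$, put $P(t)=e^{2xt-t^2}b(t)$, so that $\operatorname{Im}I=\int_0^\infty P(t)\sin(2yt)\,dt$. By (A.3), $(\log P)'\le2(x-\beta)-2t$. Since $2(x-\beta)<0.46<\pi/(2y)$, we get $P(t+\pi/(2y))<P(t)$ for all $t\ge0$. Pairing consecutive half-periods shows that $\operatorname{Im}I>0$. Hence $v_2(z_0)\ne0$.

*Step 3: zeros of $v_2$.* Integration by parts gives
$$
\sqrt\pi\,e^{z^2}v_2'(z)=2-m(z),\qquad m(z)=\frac1{\sqrt\pi}\int_0^\infty\frac{e^{2zt-2t^2}}{v_1(t)^2}dt .
$$
It remains to show that $m\ne2$ at the zeros of $v_2$ in $\mathcal P$.

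Suppose first that $x\le\beta$. The function $e^{2xt-2t^2}/v_1^2$ is log-concave, and its logarithmic derivative at $0$ is $2(x-\beta)\le0$. It is therefore decreasing, and $\operatorname{Im}m>0$.

Otherwise, Step 1 and (A.1) leave the region $\beta\le x\le y<2.55$. Using $1/v_1=1+b$, write $m=m_0+2m_1+m_2$, where
$$
m_k=\frac1{\sqrt\pi}\int_0^\infty Q_k(t)e^{2iyt}dt,\qquad Q_k=e^{2xt-2t^2}b^k .
$$
We have $m_0=2^{-1/2}e^{z^2/2}v_1(z/\sqrt2)$. Since $2+\sqrt{\pi/2}\,x\ge2x$ in this region, (A.2) gives $|m_0|\le2^{-1/2}(1+1/(2x))$.

The functions $Q_1,Q_2$ are log-concave and equal $1$ at $0$. Integration by parts gives
$$
\operatorname{Re}m_k\le\frac{2\max Q_k-1}{2\sqrt\pi\,y}\qquad(k=1,2).
$$
By (A.3), $\max Q_1\le e^{(x-\beta)^2/2}$ and $\max Q_2\le e^{(2.55-2\beta)^2/2}<1.05$. Consequently,
$$
\operatorname{Re}m\le B(x):=\frac1{\sqrt2}\Big(1+\frac1{2x}\Big)+\frac{4e^{(x-\beta)^2/2}-0.9}{2\sqrt\pi\,x}.
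$$
The function $x(B(x)-2)$ is convex, and $B(\beta)<1.80$ and $B(2.55)<1.97$. Thus $\operatorname{Re}m<2$ throughout the region.

The zeros of $v_1$ and of $v_2$ in $\mathcal P$ are therefore simple, and none is shared. This proves Lemma 2.1. ∎

## B Mathematical proofs

### B.1 Proof of Lemma 3.1

Fix $\theta\in(0,a)$ with $(d+2)\theta<1-ad$, and tile $\mathbb R^n$ by cubes $Q$ of side $r=N^{-\theta}$. Each cube has $\mu(Q)\le C(hr)^d$. Polynomially many cubes meet $M$, and at most $Cr^{-d}$ of these meet a given unit ball. By Bernstein's inequality, with probability at least $1-N^{-2}$,
$$
|\mu_N(Q)-\mu(Q)|\le r(hr)^d\quad\text{for all }Q .
$$
This gives the mass bound in (a). Summing over cubes also gives
$$
h^{-d}\Big|\int F\,d(\mu_N-\mu)\Big|\le CBr\quad\text{if}\quad|F(x)|+|\nabla F(x)|\le Be^{-|x-x_0|^2/2}\text{ for some }x_0.\tag{B.1}
$$
For $x\in M$ we have $\mu(B(x,1))\asymp h^d$. Hence (B.1) yields $c\le w_1\le C$ on $M$, and the bounds for $w_2$ follow from its definition.

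For (b), let $p$ be a boundary center. For a bounded Lipschitz function $\varphi$ on $\mathbb R$, put $\tilde\varphi(x)=\varphi((x-p)\cdot\iota_pe_1)$. We claim that, for $|z|\le4R_p$,
$$
\frac1{\pi^{d/2}h^d}\int e^{-(\Xi_p(z)-x)^2}\tilde\varphi(x)\,d\mu_N(x)
=\frac{q(p)}{\sqrt\pi}\int_0^\infty e^{-(z_1-t)^2}\varphi(t)\,dt+O\big(re^{2|\operatorname{Im}z|^2}\big).\tag{B.2}
$$
By (B.1), we may replace $\mu_N$ by $\mu$. Points farther than $S$ from $\operatorname{Re}\Xi_p(z)$ are negligible. For the others, write $x=\Xi_p(u)$ and use
$$
(\Xi_p(z)-\Xi_p(u))^2=(z-u)^2+(\Phi_p(z)-\Phi_p(u))^2 .
$$
The last term, the deviation of the Jacobian from $1$, the variation of $q$, and $|\vartheta_p|$ are all $\lesssim h$, and hence $O(r)$. Integrating out $u'$ proves (B.2).

Taking $\varphi=1$ gives $w_1\circ\Xi_p=q(p)v_1(z_1)+O(re^{2|\operatorname{Im}z|^2})$. At the sample points with $|X_j-p|\le4R_p$, it follows that
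$$
1/w_1(X_j)=\tilde\varphi(X_j)/q(p)+O(r),\qquad\text{where }\varphi(t)=1/v_1(\max(t,0)).
$$
A second application of (B.2) gives $w_2\circ\Xi_p=v_2(z_1)+O(re^{2|\operatorname{Im}z|^2})$ for $|z|\le3R_p$. Since $|v_j(z_1)|\le2e^{|\operatorname{Im}z|^2}$, the error in the product is $O(re^{4|\operatorname{Im}z|^2})$. This proves (b) whenever $4c_0^2+c_0<\theta$. For an interior center, the integral in (B.2) runs over $\mathbb R$, and both profiles equal $1$.

For (c), let $x\in M$. The dilated boundary is nearly flat, so in the chart $\Xi_x$ the set $M$ contains a unit cube with a vertex at $0$. By (2.3) and (2.4), there is a deterministic $m\lesssim h^{-d}$ such that
$$
g(x)^2\le m\big(\|g\|^2+e^{-S}\|g\|_H^2\big)\qquad(x\in M,\ g\in H).
$$
Define the positive operator $T$ on $H$ by $\langle Tg,g\rangle_H=\|g\|^2$, and put $\phi_x=(T+e^{-S})^{-1/2}e^{-|\cdot-x|^2}$. The last inequality says that $\|\phi_x\|_H^2\le m$. Thus
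$$
K=\int\phi_x\otimes\phi_x\,d\mu=T(T+e^{-S})^{-1}
$$
has trace at most $m$. It follows that $T$ has at most $2m$ eigenvalues that are at least $e^{-S}$. Their eigenvectors span $H_0$.

Since $\|T\|_{\rm op}\ge ch^d$, we have $\frac12\le\|K\|_{\rm op}\le1$. Under these bounds, the operator Bernstein inequality [6, Theorem 27] gives, for $t\ge1$ and with probability at least $1-2e^{-t}$,
$$
\Big\|\frac1N\sum_j\phi_{X_j}\otimes\phi_{X_j}-K\Big\|_{\rm op}\le C(\alpha+\sqrt\alpha),\qquad\alpha=\frac{tm\log(4em)}N .
$$
For $t=2\log N$, the right side tends to zero because $ad<1$. This proves (c). The two exceptional events have total probability at most $3N^{-2}\le1/N$. ∎

### B.2 Proof of Lemma 3.2

On the quadrant $\mathcal Q=\{\operatorname{Re}\omega>0,\ \operatorname{Im}\omega<0\}$, define
$$
Z(\omega)=\frac2\pi\int_0^1\frac{t^2\,dt}{\omega^2-t^2}=\frac1\pi\Big(\omega\log\frac{\omega+1}{\omega-1}-2\Big).
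$$
Then $\operatorname{Im}Z>0$. The map extends continuously to the closure of $\mathcal Q$ in the Riemann sphere, with $Z(1)=\infty$ and $Z(\infty)=0$. It maps $(1,\infty)$ monotonically onto $(0,\infty)$, and the negative imaginary axis monotonically onto $(-2/\pi,0)$. For $0\le\omega<1$,
$$
Z(\omega)=\tfrac2\pi(\omega\operatorname{artanh}\omega-1)+i\omega .
$$
So $Z$ maps $\partial\mathcal Q$ bijectively onto the boundary of $\Omega_+=\Omega\cap\{y>0\}$. By the argument principle, applied to $1/(Z+i)$, it is a conformal map onto $\Omega_+$ and a homeomorphism of the closures.

Let $\omega(z)$ be its inverse. Then $z\,\omega(z)^2\to2/(3\pi)$ as $z\to0$, and $\omega(z)\to1$ as $x\to\infty$. On $\overline{\Omega_+}$, put
$$
U(z)=2\operatorname{Im}\int_0^z\omega(\zeta)\,d\zeta,\qquad\text{so that}\qquad U_x=2\operatorname{Im}\omega\le0,\quad U_y=2\operatorname{Re}\omega .
$$
We have $U=0$ on $\mathbb R_+$, and $U-2y\to0$ uniformly as $x\to\infty$. On the curved boundary, $\omega=y$, so $\nabla U=\nabla(y^2)$ there. Hence $U-y^2$ is constant along that curve, and letting $y\to1$ shows that the constant is $1$. On $(-2/\pi,0)$ we have $U_y=0$, so the even reflection of $U$ is harmonic across this segment.

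Extend $U$ evenly in $y$, and by $1+y^2$ outside $\Omega$. This gives (a), and monotonicity in $x$ gives (b). Away from $\mathbb R_+$, the function $U$ is $C^1$ and has nonnegative Laplacian on both sides of $\partial\Omega$, so it is subharmonic. On $\mathbb R_+$, the sub-mean value inequality holds because $U=0$ there and $U\ge0$ everywhere.

For (c), let $\zeta=\sqrt z$ lie in the closed first quadrant, so that $\rho(z)=\operatorname{Im}\zeta$. In $\Omega_+$,
$$
\frac{\partial U}{\partial\operatorname{Im}\zeta}=4\operatorname{Re}(\omega\zeta),\qquad(\omega\zeta)^2=\frac2\pi\int_0^1\frac{t^2\,dt}{1-t^2/\omega^2}.
$$
This derivative is continuous up to the boundary. It equals $4\sqrt{2/(3\pi)}=c_*/\sqrt2$ at $\zeta=0$, and it is at least this value for real $\zeta>0$. Integrating from the real axis gives
$$
U\le(1+\delta)\frac{c_*}{\sqrt2}\rho\ \text{ for small }|z|,\qquad
U\ge(1-\delta)\frac{c_*}{\sqrt2}\rho\ \text{ for }\operatorname{Re}\zeta\le1\text{ and small }\rho .
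$$
For $\operatorname{Re}\zeta\ge1$, the lower bound follows from $U\ge2y\ge4\rho$. Finally, $\rho(2z/\sqrt\ell)=\sqrt2\,\ell^{-1/4}\rho(z)$, which proves (c). ∎
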